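# A short primal proof that the improved primal simplex needs polynomially many directions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Emine, Soumis and El Hallaoui (2021) gave the improved primal simplex a weighted complementary problem. For a bounded linear program with $m$ constraints and $0<\epsilon<1/m$, they showed that either the current basic solution is $\epsilon$-optimal or one direction multiplies its cost by at most $1-\epsilon^2$. We prove this theorem in two short lemmas, without duality. Once the reduced problem is solved, the optimal solution itself supplies a feasible point of the complementary problem, so each direction removes at least a fraction $\epsilon$ of the optimality gap. For integer data and nonnegative costs, the number of directions is therefore polynomial in $1/\epsilon$ and the input size. The argument adapts the classical analysis of minimum-ratio canceling.

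**Keywords:** Linear programming, improved primal simplex, degeneracy, complementary problem, geometric convergence

## 1 Introduction

We study the problem

$$(\mathcal{LP}):\qquad \min\{c^Tx : x\in X\},\qquad X=\{x\in\mathbb R^n: Ax=b,\ x\ge 0\},$$

where $A$ is an $m\times n$ matrix of rank $m$, and $X$ is nonempty and bounded. Let $\Delta>0$ be any upper bound on the entries of the points of $X$, and let $x^*$ be an optimal basic solution. Two obstacles can slow a primal method on $(\mathcal{LP})$.

### 1.1 Zero steps: the first obstacle

At a degenerate vertex, a simplex pivot may leave the solution unchanged. The improved primal simplex (IPS) of Elhallaoui et al. (2011) avoids such pivots by pricing combinations of columns in an auxiliary linear program, the *complementary problem*. Omer et al. (2015) and Gauthier et al. (2018) place the method in more general frameworks.

### 1.2 Short steps: the second obstacle

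A positive step may still be tiny. Kitahara and Mizuno (2013) measure this effect for the simplex method by evaluating the current reduced costs at $x^*$. Their rate of convergence depends on the smallest positive entry of a basic solution.

Minimum-ratio canceling has no such dependence. It was introduced for flows by Wallacher (1989) and extended to linear programs by McCormick and Shioura (2000). Its subproblem charges $1/x_j$ for each unit by which $x_j$ decreases. The analysis tests a multiple of $x^*-x$ in that subproblem; see Dadush et al. (2022, Section 2.1).

Emine et al. (2021) address short steps within IPS. Their complementary problem charges the entering variables and the small basic variables, leaves the large basic variables free, and omits the columns spanned by the large ones. Their main theorem (Propositions 3 and 6 of their report) states that, for $c\ge0$ and $0<\epsilon<1/m$, the parameters can be chosen so that the next point $x^+$ satisfies

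$$c^Tx\le \frac{c^Tx^*}{1-\epsilon}\qquad\text{or}\qquad c^Tx^+\le(1-\epsilon^2)\,c^Tx, \tag{1}$$

and that polynomially many directions suffice. Their proof passes to the dual, bounds the dual slacks of the omitted columns, and derives an estimate of the gap. It then combines this estimate with an analysis of the ratio test.

### 1.3 Contribution and organization of the paper

We give a direct proof of this theorem, for the same subproblem and the same parameters. If no omitted column has negative reduced cost, which the original proof also requires, we obtain

$$\epsilon\,(c^Tx-c^Tx^*)\ \le\ -\mu z\ \le\ c^Tx-c^Tx^+. \tag{2}$$

Here $z$ is the value of the complementary problem and $\mu$ is the threshold between small and large variables. The right inequality holds because a step of length $\mu$ is always feasible. The left one holds because the entries of $x^*$ can serve as the entering variables. The alternative (1) follows at once.

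Testing the optimum in the subproblem is the idea of the minimum-ratio analysis, and our use of reduced costs follows Kitahara and Mizuno. Neither of those analyses covers this subproblem. The step estimate is that of Emine et al., checked at a single step length. Inequality (2) could also be extracted from their Propositions 1 and 2, although they do not state it. Our contribution is the short primal derivation, which uses none of these results as a black box.

Section 2 recalls IPS and Section 3 states the weighted formulation. Section 4 proves (2) and (1), and Section 5 counts the iterations. Section 6 works through an example.

## 2 The IPS framework

Let $x$ be a basic feasible solution with basis $\mathcal B$ and support $\mathcal P\subseteq\mathcal B$. Its tableau, reduced costs and gap are

$$T=A_{\mathcal B}^{-1}A,\qquad \bar c^T=c^T-c_{\mathcal B}^TT,\qquad g=c^Tx-c^Tx^*.$$

The rows of $T$ are indexed by $\mathcal B$. We have $\bar c_{\mathcal B}=0$, and $c^Td=\bar c^Td$ whenever $Ad=0$. Taking $d=x^*-x$ gives

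$$\bar c^Tx^*=-g. \tag{3}$$

### 2.1 Reduced problem

A column $j$ is *compatible* with a set $\mathcal S\subseteq\mathcal P$ if $A_j$ lies in the span of the columns of $A_{\mathcal S}$. The reduced problem is $(\mathcal{LP})$ restricted to the columns compatible with $\mathcal P$.

For such a column, $T_j$ vanishes outside $\mathcal P$, so a pivot on it has a positive step. Hence, after the reduced problem is solved, no column compatible with the new support has negative reduced cost.

### 2.2 Complementary problem

The complementary problem looks for a descent direction that combines the remaining columns. These directions form a cone, which a normalization constraint cuts to a bounded set. The original IPS gives every entering variable weight one.

## 3 Weighted formulation of the complementary problem

Fix $0<\epsilon<1/m$. Put $a_j=\|T_j\|_\infty$ for $j=1,\dots,n$. These numbers are positive, since a zero column would make $X$ unbounded. The threshold of Emine et al. is

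$$\mu=\frac{m\Delta\|a\|_\infty\,\epsilon}{1-m\epsilon},\qquad\text{that is,}\qquad m\Delta\|a\|_\infty+m\mu=\frac{\mu}{\epsilon}. \tag{4}$$

Choose $\mathcal S\subseteq\{j:x_j>\mu\}$ and $\mathcal L\subseteq\{1,\dots,n\}$, and put

$$\mathcal R=\mathcal P\setminus\mathcal S,\qquad \lambda_j=a_j\ \ (j\in\mathcal L),\qquad \gamma_j=\mu/x_j\ \ (j\in\mathcal R).$$

The complementary problem, in the variables $u\in\mathbb R^{\mathcal S}$, $w\in\mathbb R^{\mathcal R}$ and $v\in\mathbb R^{\mathcal L}$, is

$$(\mathcal{NCLP}):\qquad
\begin{aligned}
z=\min\ \ &c_{\mathcal L}^Tv-c_{\mathcal S}^Tu-c_{\mathcal R}^Tw\\
&A_{\mathcal L}v-A_{\mathcal S}u-A_{\mathcal R}w=0,\\
&\lambda^Tv+\gamma^Tw\le1,\qquad v,w\ge0.
\end{aligned}$$

Extend the three vectors by zeros and write $d=v-u-w\in\mathbb R^n$. The equality constraint is then $Ad=0$, and under it the objective is

$$c^Td=\bar c^Td=\bar c_{\mathcal L}^Tv. \tag{5}$$

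The feasible set contains $0$. It is bounded, because the weights are positive and $v,w$ determine $u$. So the minimum is attained and $z\le0$. If $z<0$, let $x^+$ be reached from $x$ by the longest feasible step along an optimal $d$. If $z=0$, let $x^+=x$.

We call the choice of $\mathcal S$ and $\mathcal L$ **admissible** if every column $j\notin\mathcal L$ is compatible with $\mathcal S$ and has $\bar c_j\ge0$. Three cases are of interest.

- **(a)** Emine et al. take $\mathcal S=\{j:x_j>\mu\}$ and let $\mathcal L$ be the set of columns incompatible with $\mathcal S$. This is admissible when no column compatible with $\mathcal S$ has negative reduced cost, and in particular after the reduced problem is solved. The same condition gives the last inequality in the proof of their Lemma 1.
- **(b)** Adding to this $\mathcal L$ the compatible columns of negative reduced cost gives a choice that is admissible at every basic solution.
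- **(c)** For $\mathcal S=\emptyset$, all columns are incompatible. Taking them all as $\mathcal L$ is again admissible at every basic solution.

**Remark.** In (a), $\mathcal L$ includes the basic columns outside $\mathcal S$. Emine et al. initially define $\mathcal L$ as a set of nonbasic columns, but their proofs use it in our sense: they split all of $c^Tx^*$ between $\mathcal L$ and the compatible columns, and they use entries $v_{\mathcal R}$. Section 6 shows that this reading is necessary.

## 4 Theoretical results

The following two lemmas give the two halves of (2).

**Lemma 1** *If $(u,w,v)$ is feasible for $(\mathcal{NCLP})$, then $x+\mu d\in X$.*

**Proof.** Since $Ad=0$ and $v\ge0$, it is enough to check that $\mu w\le x_{\mathcal R}$ and $\mu u\le x_{\mathcal S}$. For $i\in\mathcal R$,

$$\mu w_i=(\gamma_iw_i)\,x_i\le x_i.$$

For $i\in\mathcal S$, row $i$ of $Td=0$ gives

$$\mu u_i=\mu\sum_{j\in\mathcal L}T_{ij}v_j\le\mu\,\lambda^Tv\le\mu<x_i.\qquad\square$$

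**Lemma 2** *For an admissible choice, $\mu z\le-\epsilon g$.*

**Proof.** Take $v=x^*_{\mathcal L}$ and $w=x_{\mathcal R}$. Since $Ax^*=Ax$,

$$A_{\mathcal L}v-A_{\mathcal R}w=A_{\mathcal S}x_{\mathcal S}-\sum_{j\notin\mathcal L}x_j^*A_j.$$

The omitted columns are compatible with $\mathcal S$, so the right side equals $A_{\mathcal S}u$ for some $u$. Their reduced costs are nonnegative, so by (5) and (3) the objective at $(u,w,v)$ is

$$\bar c_{\mathcal L}^Tx^*_{\mathcal L}\le\bar c^Tx^*=-g.$$

Both $x^*$ and $x$ have at most $m$ nonzero entries, so (4) gives

$$\lambda^Tv+\gamma^Tw\le m\Delta\|a\|_\infty+m\mu=\mu/\epsilon.$$

Thus $(\epsilon/\mu)(u,w,v)$ is feasible for $(\mathcal{NCLP})$, with objective at most $-\epsilon g/\mu$. $\square$

**Proposition 1** *Let $0<\epsilon<1/m$. For every admissible choice, (2) holds, and hence*

$$c^Tx^+-c^Tx^*\le(1-\epsilon)(c^Tx-c^Tx^*).$$

*Moreover:*

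1. *if $-\mu z\le\epsilon^2c^Tx$, then $c^Tx\le c^Tx^*/(1-\epsilon)$;*
2. *otherwise, $c^Tx^+<(1-\epsilon^2)\,c^Tx$.*

**Proof.** Lemma 1 gives $c^Tx^+\le c^Tx+\mu z$. Together with Lemma 2, this is (2). In the first case, the left half of (2) gives $c^Tx-c^Tx^*\le\epsilon\,c^Tx$. In the second, the right half gives $c^Tx-c^Tx^+>\epsilon^2c^Tx$. $\square$

With choice (a), this is the alternative (1) for the parameters of Emine et al. The test is also theirs, since their constant $\eta$ equals $\epsilon^2/\mu$. With choice (c), it shows that parameters satisfying (1) exist at every basic solution, even before the reduced problem is solved.

The point $x^+$ need not be basic. We return to a basic solution by the standard purification procedure, as Emine et al. do.

**Proposition 2** *From any $y\in X$, at most $n$ Gaussian eliminations produce a basic feasible solution of cost at most $c^Ty$. For rational $A,b,c,y$, this takes polynomial time.*

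**Proof.** Suppose the columns in the support of $y$ are dependent. Choose $d\ne0$ with $Ad=0$, supported on a minimal dependent subset of them, with its sign chosen so that $c^Td\le0$. As $X$ is bounded, $d$ has a negative entry. Move along $d$ until some coordinate $l$ reaches zero. The support shrinks and the cost does not rise. After at most $n$ moves, the columns in the support are independent and extend to a basis.

For rational data, scale $A$ to be integral. By Cramer's rule, the nonzero entries of $d$ can be taken to be minors of $A$, up to sign. The move $y\mapsto y-(y_l/d_l)d$ multiplies a common denominator of $y$ by $|d_l|$ and stays in the bounded set $X$. All numbers therefore keep polynomial size. $\square$

## 5 Polynomial IPS

Starting from a basic feasible solution $x^0$, the algorithm repeats three steps.

1. Solve the reduced problem, and call the resulting basic solution $x$.
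2. Solve $(\mathcal{NCLP})$ with choice (a). If $-\mu z\le\epsilon^2c^Tx$, return $x$.
3. Move to $x^+$, pass to a basic solution by Proposition 2, and go to Step 1.

Let $K$ be the number of executions of Step 3, so that the complementary problem is called $K+1$ times.

**Proposition 3** *Let $c\ge0$ and $0<\epsilon<1/m$. The algorithm stops at a basic solution with $c^Tx\le c^Tx^*/(1-\epsilon)$. After $k$ executions of Step 3, the gap is at most $(1-\epsilon)^k(c^Tx^0-c^Tx^*)$. In addition:*

1. *If $c^Tx^*>0$, then $K\le\epsilon^{-2}\ln(c^Tx^0/c^Tx^*)$.*
2. *If $A$, $b$ and $c\neq0$ are integral, and $D$ is the largest absolute value of an $m\times m$ minor of $[A\ \ b]$, then*
$$K\le1+\epsilon^{-1}\ln\big(\|c\|_1D^3\big).$$

**Proof.** Neither Step 1 nor purification raises the cost. Step 3 is executed only if $-\mu z>\epsilon^2c^Tx\ge0$, so it lowers the cost strictly. There are finitely many basic solutions, so the algorithm stops. Proposition 1 gives the guarantee on the output and the bound on the gap. It also gives

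$$c^Tx^*\le(1-\epsilon^2)^Kc^Tx^0\le e^{-\epsilon^2K}c^Tx^0,$$

which proves the first bound on $K$.

For the second, Cramer's rule shows that a basic feasible solution has entries in $[0,D]$ with a common denominator at most $D$. So the initial gap is at most $\|c\|_1D$, and a nonoptimal basic solution has gap at least $D^{-2}$. If $K\ge1$, the solution just before the last execution of Step 3 is not optimal. Hence

$$D^{-2}\le e^{-\epsilon(K-1)}\|c\|_1D.\qquad\square$$

By Hadamard's inequality, $\ln D$ is polynomial in the input size. The second bound is therefore polynomial in that size and in $1/\epsilon$, even when $c^Tx^*=0$.

As in the original theorem, we count calls to the complementary problem. We do not count the pivots spent inside either subproblem. With choice (b), Step 1 can be dropped and the same proof applies.

The proof also covers exact solution. By (2), $z=0$ holds exactly when $x$ is optimal. Take $\epsilon=1/(2m)$ and use $z=0$ as the stopping test. For integral data and $c\ne0$ of any sign, the algorithm then finds an optimum within $2+2m\ln(\|c\|_1D^3)$ calls.

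## 6 Numerical example

For $0<h<1/4$, take

$$\begin{aligned}
\min\ \ &3x_1+4x_3+4x_5\\
&x_1+x_3+x_4+x_5=1,\\
&x_2+x_4-x_5=h,\qquad x\ge0.
\end{aligned}$$

At $x=(1,h,0,0,0)$ we have $T=A$ and $\bar c=(0,0,1,-3,1)$. The optimum is $x^*=(0,0,0,\frac{1+h}2,\frac{1-h}2)$, so $g=1+2h$. The only improving simplex pivot gains $3h$.

With $\Delta=2$ and $\epsilon=1/10$, we get $\mu=1/2$. Choice (a) is admissible, with $\mathcal S=\{1\}$, $\mathcal R=\{2\}$, $\mathcal L=\{2,4,5\}$, $\lambda=(1,1,1)$ and $\gamma_2=1/(2h)$. The constraints give $u=v_4+v_5$ and $w=v_2+v_4-v_5$. The objective satisfies

$$-3v_4+v_5\ge-(v_4+v_5)-2w\ge-1,$$

with equality at $v_4=v_5=1/2$, $v_2=0$. Table 1 compares this point with the one built in Lemma 2.

**Table 1: Two points satisfying the equality constraint of $(\mathcal{NCLP})$**

| | $u$ | $w$ | $(v_2,v_4,v_5)$ | $\lambda^Tv+\gamma^Tw$ | objective |
|---|---|---|---|---|---|
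| Lemma 2, before scaling | $1$ | $h$ | $(0,\frac{1+h}2,\frac{1-h}2)$ | $3/2$ | $-1-2h$ |
| Optimal | $1$ | $0$ | $(0,\frac12,\frac12)$ | $1$ | $-1$ |

The longest step reaches the nonbasic point $x^+=(0,h,0,\frac12,\frac12)$, and (2) reads $(1+2h)/10\le1/2\le1$. One purification move, along $(0,-2,0,1,-1)$, then reaches $x^*$.

A smaller example justifies the remark in Section 3. Minimize $x_3$ subject to $x_1-x_2=0$, $x_2+x_3=1$ and $x\ge0$, starting at $(0,0,1)$ with basis $\{1,3\}$. If $\mathcal L$ contained only the nonbasic column $2$, the first equation would force $v=0$. The cost would stay at $1$ while the optimum is $0$, and both parts of (1) would fail.

## 7 Summary of results and future research

For a bounded program and an admissible choice of parameters, the weighted complementary problem allows a step of length $\mu$ and contains a point built from the optimum. These two facts give the theorem of Emine et al. (2021), and they show that each direction multiplies the gap by at most $1-\epsilon$.

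The proof holds for any set $\mathcal S$ of large variables and any admissible $\mathcal L$. It remains to be seen which of these choices makes the complementary problem cheapest to solve in practice.
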